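\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A sharp solid angle criterion for surjectivity\\ of piecewise affine mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By a theorem of Radons, a piecewise affine function $F:\R^n\to\R^n$ is surjective if it is coherently oriented on the unbounded polyhedra of a corresponding subdivision. We show that $F$ may be singular or wrongly oriented in a positive proportion of all directions, and we determine this proportion exactly for every $n\ge2$. It is the measure of a spherical cap of radius $\arcsin\kappa$, where $\kappa$ compares the stretching of lengths and areas on the correctly oriented polyhedra with that on the exceptional ones. For Lipschitz mappings, which may have infinitely many affine pieces, we prove a related criterion that is optimal up to a dimensional constant.
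\end{abstract}

\section{Introduction}

We use the terminology of \cite{scholtes} and assume $n\ge 2$. A continuous function $F:\R^n\to\R^n$ is \textit{piecewise affine} if $\R^n$ has a subdivision $\mathcal P(F)$ into finitely many $n$-dimensional convex polyhedra $P$, on each of which $F$ agrees with a \textit{selection function} $x\mapsto A_Px+b_P$. The \textit{solid angle} $\omega(P)$ is the fraction of the unit sphere occupied by the recession cone $K_P=\{x:P+x\subset P\}$. The solid angles add up to $1$, and they vanish on polytopes.

It is classical that $F$ is surjective if it is \textit{coherently oriented}, meaning that all $\det A_P$ have the same nonzero sign \cite[Sec.~2.3]{scholtes}. Radons proved that this is needed only for the unbounded polyhedra \cite[Prop.~3.6]{radons}. His result, like older existence theorems in circuit theory \cite{ofk}, rests on the surjectivity of proper functions of nonzero degree. Properness and degree depend only on the recession function of $F$ (cf.\ \cite{gowda}), so all polyhedra of solid angle zero can be ignored. The degree also survives perturbations of small linear growth \cite[Lem.~3.3]{griewank}, which gives surjectivity when a suitable comparison function is at hand. Proper definable mappings whose Jacobian does not change sign are treated in \cite[Thm.~6.1]{truong}. For proper functions of degree zero, given as ReLU networks, deciding surjectivity is $\Pi_2^P$-complete \cite{myrisiotis}.

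These results do not say how much of the sign condition can be given up on polyhedra of \textit{positive} solid angle. On the real line nothing can, since each of the two rays accounts for half of all directions. In higher dimensions a cone may be thin, and its effect depends on how strongly it is stretched. For a matrix $A$ with singular values $s_1\le\dots\le s_n$ put
\[
\ell(A)=s_1,\qquad L(A)=s_n,\qquad m(A)=s_1\cdots s_{n-1},\qquad M(A)=s_2\cdots s_n .
\]
These are the least and greatest factors by which $A$ stretches lengths and $(n-1)$-dimensional areas. Note that $|\det A|=\ell(A)M(A)=m(A)L(A)$. For $0\le t\le 1$ let
\[
C(t)\ =\ a_n\int_0^t\frac{z^{n-2}}{\sqrt{1-z^2}}\,dz,\qquad\text{with $a_n$ chosen such that } C(1)=\tfrac12 .
\]
This is the fraction of the sphere occupied by a cap of angular radius $\arcsin t$.

Our main result, Theorem \ref{thm:main}, is the following. Declare some polyhedra exceptional. Suppose that the others are coherently oriented, and that their least length and area factors are at least $\kappa\in(0,1]$ times the corresponding greatest factors of the exceptional ones. \textit{Then $F$ is surjective if the exceptional polyhedra have total solid angle less than $C(\kappa)$.} The bound is best possible for every $n$ and every $\kappa$ (Proposition \ref{prop:sharp}). Radons' theorem follows from the case without exceptional polyhedra. The hypothesis involves only the solid angles, singular values and orientations of the individual pieces. Properness and nonzero degree are part of the conclusion.

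For instance, let $F(x_1,x_2)=(-x_1,x_2)$ where $3|x_1|\le|x_2|$, and $F(x_1,x_2)=(x_1-\frac23\operatorname{sign}(x_1)|x_2|,\,x_2)$ elsewhere. This function reverses orientation in a fraction $\frac2\pi\arctan\frac13\approx0.205$ of all directions. The theorem applies, as $\kappa=(\sqrt{10}-1)/3$ and $C(\kappa)=\frac1\pi\arcsin\kappa>\frac14$.

Section \ref{sec:basics} lists the facts we take from the literature. Section \ref{sec:main} contains the main result and the proof of its sharpness. It ends with a version for Lipschitz mappings, which need not have a recession function. There the optimal order of the threshold is $\kappa^n$, whereas $C(\kappa)$ has order $\kappa^{n-1}$.

\section{Degree and Isoperimetry Basics}\label{sec:basics}

Norms are Euclidean unless indicated otherwise, $B_R$ is the open ball of radius $R$ about $0$, and $|U|$ is the Lebesgue measure of $U$. Let $f:\R^n\to\R^n$ be continuous. We need three facts, for which we refer to \cite{fonseca}.
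\begin{enumerate}
\item The degree $\deg(f,B_R,y)$ is locally constant in $y\notin f(\partial B_R)$ and invariant under homotopies that avoid $y$ on $\partial B_R$. It vanishes if $y\notin f(\bar B_R)$.
\item \textit{Change of variables:} If $f$ is Lipschitz and $W\subset\R^n$ is open, then
\[
\int_{B_R\cap f^{-1}(W)}\det Df\,dx\ =\ \int_W\deg(f,B_R,y)\,dy .
\]
\item \textit{Piola identity:} If $f$ and the vector field $Z$ are smooth, then
\[
\operatorname{div}\big(\operatorname{adj}(Df)\,Z(f)\big)=(\operatorname{div}Z)(f)\,\det Df .
\]
\end{enumerate}
Let $S$ be the unit sphere and $\sigma$ its normalized surface measure. The isoperimetric profile $I$ of $S$ is the positive continuous function on $(0,1)$ given by
\[
I(C(z))\ =\ I(1-C(z))\ =\ a_nz^{n-2},\qquad 0<z\le1 .
\]
We use the isoperimetric inequality of L\'evy and Schmidt \cite{burago} in two forms. The second combines it with the coarea formula.
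\begin{enumerate}
\setcounter{enumi}{3}
\item If $T\subset S$ is closed and nonempty, $0\le t<t'\le1$ and $\sigma(T)\ge C(t)$, then the open geodesic neighborhood of $T$ of radius $\arcsin t'-\arcsin t$ has measure at least $C(t')$.
\item If $\rho:S\to\R$ is Lipschitz and $\min\rho\le t_1\le t_2\le\max\rho$, then
\[
\int_{\{t_1<\rho<t_2\}}\|\nabla\rho\|\,d\sigma\ \ge\ \int_{t_1}^{t_2}I\big(\sigma\{\rho<t\}\big)\,dt .
\]
\end{enumerate}
Gradients of functions on $S$ are always tangential.

\section{Main result}\label{sec:main}

The first two lemmas are standard. They reduce the problem to an inequality for scalar functions on the sphere.

\begin{lemma}[Recession function]\label{lem:recession}
Let $F:\R^n\to\R^n$ be piecewise affine. The cones $K_P$ with $\omega(P)>0$ cover $\R^n$ and have disjoint interiors. Setting $H(x)=A_Px$ on $K_P$ defines a Lipschitz function $H$, and $F-H$ is bounded. If $H$ has no zero on $S$, then $F$ is proper, and for each $y$ and all large $R$
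\[
\deg(F,B_R,y)\ =\ \int_S\frac{\det DH}{\|H\|^n}\,d\sigma .
\]
\end{lemma}
\begin{proof}
Every ray from the origin eventually stays in one polyhedron. Hence the finitely many closed cones $K_P$ cover $\R^n$, and so do the full-dimensional ones among them. If $x$ is interior to $K_P$, then $tx$ is interior to $P$ for large $t$. Thus the interiors are disjoint.

Fix $p\in P$. For $x\in K_P$ we have $F(p+x)=F(p)+A_Px$. As $F$ is Lipschitz, $F(x)-A_Px$ is bounded on $K_P$. Therefore $H(x)=\lim_{t\to\infty}F(tx)/t$ is well defined and Lipschitz, and $F-H$ is bounded.

If $H$ has no zero on $S$, then $\|H(x)\|\ge c\|x\|$ for some $c>0$, so $F$ is proper. For large $R$, Fact 1 and the linear homotopy give $\deg(F,B_R,y)=\deg(H,B_R,y')$ for all $y'\in B_1$. Now apply Fact 2 to $H$ with $W=B_1$, and use polar coordinates.
\end{proof}

The next lemma is a form of the Bhatia--Davis inequality \cite{bhatia}.

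\begin{lemma}\label{lem:pointwise}
Let $0\le\alpha\le\ell(A)$ and $L(A)\le\beta$, and put $\rho(x)=\|Ax\|$ on $S$. Then $\alpha\le\rho\le\beta$, and wherever $\rho>0$,
\[
\rho^2\|\nabla\rho\|^2\ \le\ (\beta^2-\rho^2)(\rho^2-\alpha^2).
\]
\end{lemma}
\begin{proof}
The eigenvalues of $Q=A^TA$ lie in $[\alpha^2,\beta^2]$. Hence $\alpha\le\rho\le\beta$ and $\langle(\beta^2-Q)(Q-\alpha^2)x,x\rangle\ge0$, that is, $\|Qx\|^2\le(\alpha^2+\beta^2)\rho^2-\alpha^2\beta^2$. Moreover, $\rho\nabla\rho=Qx-\rho^2x$ has squared norm $\|Qx\|^2-\rho^4$.
\end{proof}

The following inequality is the core of the argument. In the application, $\rho$ and $j$ will be multiples of $\|H\|$ and $\det DH$.

\begin{lemma}[Positivity of the degree integral]\label{lem:key}
Let $\kappa,q\in(0,1)$, and let $E\subset S$ be a Borel set with $e:=\sigma(E)<C(\kappa)$. Let $\rho:S\to[0,\infty)$ be Lipschitz, put $g=\|\nabla\rho\|$, and let $j$ be a bounded Borel function on $S$. Assume that, almost everywhere,
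\begin{align}
\rho\le1,\quad |j|\le q\rho,\qquad &\rho^2g^2\le(1-\rho^2)(\rho^2-j^2) &&\text{on } E,\label{eq:bad}\\
\kappa\le\rho\le j/\kappa,\qquad &\rho^2g^2\le(j^2/\kappa^2-\rho^2)(\rho^2-\kappa^2) &&\text{on } S\setminus E.\label{eq:good}
\end{align}
Then $\rho$ has no zero, and $\int_S j\rho^{-n}\,d\sigma>0$.
\end{lemma}
\begin{proof}
We accumulate the integral over the sublevel sets of $\rho$. After a change of variable, the accumulated deficit will grow at rate at most $1$ on $E$ and decrease at a definite rate outside $E$.

\medskip\noindent\textit{Step 1: Low sublevel sets are small.} We claim that
\begin{equation}\label{eq:sublevel}
\sigma\{\rho\le t\}<C(t)\qquad\text{whenever }\ \min\rho\le t<\kappa .
\end{equation}
By \eqref{eq:good}, the set $\{\rho<\kappa\}$ lies in $E$ up to a null set. By \eqref{eq:bad} we have $g\le\sqrt{1-\rho^2}$ almost everywhere on it (recall that $g=0$ almost everywhere on $\{\rho=0\}$). So $\arcsin\min(\rho,\kappa)$ is $1$-Lipschitz for the geodesic distance. The open neighborhood of $\{\rho\le t\}$ of radius $\arcsin\kappa-\arcsin t$ is therefore contained in $\{\rho<\kappa\}$. If \eqref{eq:sublevel} failed, Fact 4 would give $e\ge C(\kappa)$. This proves the claim. Since $C(0)=0$, it follows that $\min\rho>0$.

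\medskip\noindent\textit{Step 2: Rearrangement.} This step is the classical symmetrization argument, cf.\ \cite{talenti}. Let $r:[0,1]\to[\min\rho,\max\rho]$ be the continuous nondecreasing function with the same distribution as $\rho$. It exists because $\rho$ is continuous and $S$ is connected, and it satisfies
\[
\sigma\{\rho<r(v)\}\ \le\ v\ \le\ \sigma\{\rho\le r(v)\}.
\]
Disintegrate $\sigma$ into probability measures $\sigma_t$ on the level sets $\{\rho=t\}$. For a bounded Borel function $h$ put $\bar h(v)=\int h\,d\sigma_{r(v)}$. Then $\int_{\{\rho\in T\}}h\,d\sigma=\int_{\{r\in T\}}\bar h\,dv$ for all Borel sets $T\subset\R$. For almost every $v$, conditions \eqref{eq:bad} and \eqref{eq:good} hold $\sigma_{r(v)}$-almost everywhere. Write $\theta=\overline{\one_E}$, so that $0\le\theta\le1$ and $\int_0^1\theta\,dv=e$.

Let $0<v_1<v_2<1$. For $r(v_1)<t<r(v_2)$ we have $\sigma\{\rho<t\}\in[v_1,v_2]$, so Fact 5 gives
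\[
\big(r(v_2)-r(v_1)\big)\min_{[v_1,v_2]}I\ \le\ \int_{v_1}^{v_2}\bar g\,dv .
\]
Hence $r$ is locally Lipschitz on $(0,1)$, and
\begin{equation}\label{eq:rearr}
I\,r'\le\bar g\qquad\text{almost everywhere.}
\end{equation}
Put $N(v)=-\int_0^v\bar j\,r^{-n}$. We have to show that $N(1)<0$.

\medskip\noindent\textit{Step 3: The change of variable.} For $r>0$ define
\[
\Phi(N,r)=\begin{cases}r^{n-1}N&\text{if } N\le0,\\ C(rb)&\text{if } N=C(b),\ \ 0\le b\le1,\ \ rb\le1.\end{cases}
\]
This is a continuous function on a relatively closed subset of $\R\times(0,\infty)$. For $0<b<1$ and $z:=rb<1$ its partial derivatives are
\begin{equation}\label{eq:partials}
\Phi_N=r^{n-1}\frac{\sqrt{1-b^2}}{\sqrt{1-z^2}},\qquad \Phi_r=\frac{a_nz^{n-2}\,b}{\sqrt{1-z^2}} .
\end{equation}
They tend to $r^{n-1}$ and $0$ as $b\to0$, so $\Phi$ is $C^1$ across $N=0$.

Put $y(v)=\Phi(N(v),r(v))$, and call $v\in(0,1]$ \textit{admissible} if $y(v)$ is defined and
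\[
N(v)<\tfrac12,\qquad y(v)<\min\{v,\ 1-v,\ C(\kappa)\}.
\]
This is an open condition. Since $-j\le q\rho$, we have $N(v)\le q\,r(0)^{1-n}v$. Also $y(v)=(r(0)^{n-1}+o(1))N(v)$ as $v\to0$. As $q<1$, all small $v>0$ are admissible.

Let $w\in(0,1]$ be maximal such that every $v\in(0,w)$ is admissible. Then $y$ is defined and continuous on $[0,w]$ and locally Lipschitz on $(0,w)$, with $y(0)=0$. It suffices to show that $w$ is admissible. Indeed, this forces $w=1$ and $y(1)<0$, whence $N(1)<0$.

\medskip\noindent\textit{Step 4: A differential inequality.} Define $f$ on $(-\infty,C(\kappa))$ by
\[
f=\kappa\ \text{ on }(-\infty,0],\qquad f(C(z))=\sqrt{\frac{\kappa^2-z^2}{1-z^2}}\quad\text{for }0\le z<\kappa .
\]
It is continuous and nonincreasing, and $0<f\le1$. We claim that
\begin{equation}\label{eq:ode}
y'\ \le\ \theta-(1-\theta)f(y)\qquad\text{almost everywhere on }(0,w).
\end{equation}
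Where $N\le0$ we have $\Phi_r\le0$, and so $y'\le-\bar j/r$. This gives \eqref{eq:ode}, because $-j/\rho\le1$ on $E$ and $-j/\rho\le-\kappa$ outside $E$.

Where $N=C(b)>0$ we have $y=C(z)$ with $z=rb$. Admissibility gives $b<1$, $z<\kappa$ and $I(v)\ge a_nz^{n-2}$. By \eqref{eq:rearr} and \eqref{eq:partials},
\begin{equation}\label{eq:yprime}
y'\ \le\ \frac{-\bar j\sqrt{1-b^2}+b\,r\bar g}{r\sqrt{1-z^2}} .
\end{equation}
We estimate the numerator pointwise on the level set $\{\rho=r\}$, using the Cauchy--Schwarz inequality in $\R^2$. On $E$, condition \eqref{eq:bad} yields
\[
-j\sqrt{1-b^2}+b\,rg\ \le\ |j|\sqrt{1-b^2}+\sqrt{r^2-j^2}\cdot b\sqrt{1-r^2}\ \le\ r\sqrt{1-z^2}.
\]
Outside $E$, condition \eqref{eq:good} yields
\begin{align*}
b\,rg+r\sqrt{\kappa^2-z^2}\ &\le\ \sqrt{j^2/\kappa^2-r^2}\cdot b\sqrt{r^2-\kappa^2}+r\sqrt{\kappa^2-z^2}\\
&\le\ \frac j\kappa\sqrt{b^2(r^2-\kappa^2)+\kappa^2-z^2}\ =\ j\sqrt{1-b^2}.
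\end{align*}
Averaging with respect to $\sigma_{r(v)}$, we see that the numerator in \eqref{eq:yprime} is at most $\theta\,r\sqrt{1-z^2}-(1-\theta)\,r\sqrt{\kappa^2-z^2}$. This proves \eqref{eq:ode}.

\medskip\noindent\textit{Step 5: The endpoint is admissible.} By \eqref{eq:ode} we have $y'\le\theta\le1$. Hence $y\le e<C(\kappa)$ on $[0,w]$. Also $y(w)<w$, because $y(v)<v$ for small $v>0$. If $N(w)=\frac12$, then $C(r(w))=y(w)$. This gives $r(w)<\kappa$ and $C(r(w))<w\le\sigma\{\rho\le r(w)\}$, contrary to \eqref{eq:sublevel}.

It remains to exclude $y(w)\ge1-w$. The function $\psi(t)=\int_0^t1/f$ is increasing and convex, satisfies $\psi(t)\ge t$ for $t\ge0$, and
\[
\psi(e)\ \le\ a_n\int_0^\kappa\frac{z^{n-2}}{\sqrt{\kappa^2-z^2}}\,dz\ =\ \frac{\kappa^{n-2}}2\ \le\ \frac12 .
\]
Let $Y=y(v_0)\in[0,e]$ be the maximum of $y$ on $[0,w]$. Since $f(y)\ge f(Y)$, inequality \eqref{eq:ode} shows that both $y'/f(Y)$ and $(\psi\circ y)'$ are at most $\theta/f(Y)-(1-\theta)$. Integrating the first over $[0,v_0]$ and the second over $[v_0,w]$, we get
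\[
\frac Y{f(Y)}+\psi(y(w))-\psi(Y)\ \le\ \frac e{f(Y)}-(w-e).
\]
If $y(w)\ge1-w$, then $\psi(y(w))\ge1-w$, and convexity gives
\[
1-e\ \le\ \psi(Y)+\frac{e-Y}{f(Y)}\ \le\ \psi(e)\ \le\ \frac12 .
\]
This contradicts $e<C(\kappa)<\frac12$. So $w$ is admissible.
\end{proof}

\begin{theorem}\label{thm:main}
Let $F:\R^n\to\R^n$ be piecewise affine, $\mathcal E\subset\mathcal P(F)$, $L_0,M_0>0$ and $0<\kappa\le1$. Assume that every $P\in\mathcal P(F)$ with $\omega(P)>0$ satisfies
\begin{equation}\label{eq:hyp}
\begin{aligned}
&L(A_P)\le L_0,\quad M(A_P)\le M_0 &&\text{if } P\in\mathcal E,\\
&\ell(A_P)\ge\kappa L_0,\quad m(A_P)\ge\kappa M_0,\quad\det A_P>0\quad &&\text{if } P\notin\mathcal E.
\end{aligned}
\end{equation}
If
\[
\sum_{P\in\mathcal E}\omega(P)\ <\ C(\kappa),
\]
then $F$ is proper, has positive degree, and is surjective.
\end{theorem}
\begin{proof}
Replace $(M_0,\kappa)$ by $(M_0/q,\,q\kappa)$ with $q<1$ close to $1$. The hypotheses persist, and now $\kappa<1$ and $M(A_P)\le qM_0$ for all $P\in\mathcal E$ of positive solid angle. Let $H$ be as in Lemma \ref{lem:recession}, and put
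\[
E=S\cap\bigcup_{P\in\mathcal E}K_P,\qquad\rho=\frac{\|H\|}{L_0},\qquad j=\frac{\det DH}{L_0M_0}.
\]
Then $\sigma(E)<C(\kappa)$. Almost every point of $S$ is interior to some $K_P$ with $\omega(P)>0$. Near such a point $\rho(x)=\|Ax\|$ with $A=A_P/L_0$.

If $P\in\mathcal E$, then $|j|=\ell(A)M(A_P)/M_0\le q\,\ell(A)$ and $L(A)\le1$. Lemma \ref{lem:pointwise} with $\alpha=|j|$ and $\beta=1$ gives \eqref{eq:bad}. If $P\notin\mathcal E$, then $j=L(A)\,m(A_P)/M_0\ge\kappa L(A)$ and $\ell(A)\ge\kappa$. The same lemma with $\alpha=\kappa$ and $\beta=j/\kappa$ gives \eqref{eq:good}.

By Lemma \ref{lem:key}, $H$ has no zero on $S$ and the integral in Lemma \ref{lem:recession} is positive. Surjectivity follows from Fact 1.
\end{proof}

\begin{remark}
Negative determinants outside $\mathcal E$ are handled by composing $F$ with a reflection. The choice $\mathcal E=\emptyset$, $L_0=M_0=1$ and $\kappa$ small recovers \cite[Prop.~3.6]{radons}. No upper bound on the linear parts is required outside $\mathcal E$, and no lower bound on $\mathcal E$.
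\end{remark}

If the upper bounds hold throughout, the criterion becomes one on determinants.

\begin{corollary}\label{cor:det}
Let $F:\R^n\to\R^n$ be piecewise affine, and let $L_0,M_0>0$ satisfy $L(A_P)\le L_0$ and $M(A_P)\le M_0$ whenever $\omega(P)>0$. If, for some $\kappa\in(0,1]$, the polyhedra with $\det A_P<\kappa L_0M_0$ have total solid angle less than $C(\kappa)$, then $F$ is surjective.
\end{corollary}
\begin{proof}
Let $\mathcal E$ consist of these polyhedra. Then \eqref{eq:hyp} follows from $|\det A|=\ell(A)M(A)=m(A)L(A)$.
\end{proof}

\begin{proposition}[Sharpness]\label{prop:sharp}
For all $n\ge2$, $\kappa\in(0,1]$ and $\varepsilon>0$ there are a nonsurjective piecewise affine function $F:\R^n\to\R^n$ and a polyhedron $P_0\in\mathcal P(F)$ such that \eqref{eq:hyp} holds with $\mathcal E=\{P_0\}$ and $L_0=M_0=1$, and $\omega(P_0)<C(\kappa)+\varepsilon$.
\end{proposition}
\begin{proof}
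Write $x=(x_1,x')$. For $\kappa=1$ take $F(x)=(\min\{0,x_1\},x')$. For $\kappa<1$ choose $\lambda\in(\kappa,1)$ with $C(\lambda)<C(\kappa)+\varepsilon$. Let $\nu(x')=\max_i\langle u_i,x'\rangle$ for finitely many unit vectors $u_i\in\R^{n-1}$. If these are sufficiently dense in the unit sphere, then the polyhedral cone
\[
P_0=\big\{x:\sqrt{1-\lambda^2}\,\nu(x')\le\lambda x_1\big\}
\]
has solid angle arbitrarily close to $C(\lambda)$, so we may assume $\omega(P_0)<C(\kappa)+\varepsilon$. For $T>0$ put
\[
F(x)=\Big(T\min\big\{0,\ \lambda x_1-\sqrt{1-\lambda^2}\,\nu(x')\big\},\ x'\Big).
\]
The first component is never positive, so $F$ is not surjective. On $P_0$ the linear part is $\operatorname{diag}(0,1,\dots,1)$, for which $L=M=1$. Every other linear part is orthogonally similar to the direct sum of an identity matrix of order $n-2$ and the block
\[
\begin{pmatrix}T\lambda&-T\sqrt{1-\lambda^2}\\0&1\end{pmatrix}.
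\]
This block has determinant $T\lambda>0$ and Frobenius norm $\sqrt{T^2+1}$. Its second row is a unit vector, so $1$ lies between its two singular values. Hence $\ell=m\ge T\lambda/\sqrt{T^2+1}$, which exceeds $\kappa$ for large $T$.
\end{proof}

Finally, we drop the assumption that there are finitely many pieces. A recession function then need not exist, so a different argument is required. The total solid angle is replaced by the \textit{upper density} $\limsup_{R\to\infty}|E\cap B_R|/|B_R|$ of a measurable set $E\subset\R^n$. (For a Picard-type theorem that allows negative Jacobians under an integrability condition instead, see \cite{kangasniemi}.)

\begin{theorem}\label{thm:lipschitz}
There is a constant $c_n>0$ with the following property. Let $L_0,M_0>0$ and $0<\kappa\le1$, and let $F:\R^n\to\R^n$ be Lipschitz with $L(DF)\le L_0$ and $M(DF)\le M_0$ almost everywhere. If
\[
E=\{x:\det DF(x)<\kappa L_0M_0\}
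\]
has upper density less than $c_n\kappa^n$, then $F$ is surjective.
\end{theorem}
\begin{proof}
Suppose that $F$ omits a point. After translating and scaling $F$, we may assume that this point is $0$ and that $L_0=1$. Let $d$ be the upper density of $E$. We show $d\ge c\kappa^n$, where $c$ denotes positive constants depending only on $n$.

The function $j=\det DF/M_0$ satisfies $|j|\le1$, and thus $j\ge\kappa-2\cdot\one_E$. Put
\[
\mu(t)=\min_{\|x\|=t}\|F(x)\|,\qquad\lambda=\limsup_{t\to\infty}\frac{\mu(t)}t\ \le\ 1 .
\]
Since $F$ is $1$-Lipschitz, a cap around a minimizer shows that
\begin{equation}\label{eq:cap}
\sigma\{x\in S:\|F(tx)\|\le\mu(t)+\eta t\}\ \ge\ c\,\eta^{n-1}\qquad(t>0,\ 0<\eta\le1).
\end{equation}

\noindent\textit{Case 1: $\lambda\ge\kappa/4$.} There are arbitrarily large $R$ such that $\mu(R)\ge\frac34\lambda R$, and $\mu(t)\le\frac12\lambda R$ for all $t\in[R/8,R/4]$. Let $U=\{x\in B_R:\|F(x)\|<\mu(R)\}$. Applying \eqref{eq:cap} to these $t$ with $\eta=\lambda/2$ gives $|U|\ge c\kappa^{n-1}|B_R|$. By Fact 1, $\deg(F,B_R,\cdot)$ vanishes on $B_{\mu(R)}$. By Fact 2,
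\[
0=\int_Uj\,dx\ \ge\ \kappa|U|-2|E\cap B_R| .
\]
Hence $d\ge c\kappa^n$.

\medskip\noindent\textit{Case 2: $\lambda<\kappa/4$.} The field $y/\|y\|^n$ is divergence free away from $0$. By Fact 3 and mollification of $F$, the locally bounded field
\[
X=\frac{\operatorname{adj}(DF)\,F}{M_0\,\|F\|^n}
\]
is divergence free in the sense of distributions. It satisfies $\langle X,\nabla\|F\|\rangle=j\|F\|^{1-n}$. Since $\|\operatorname{adj}A\|=M(A)$, also $\|X\|\le\|F\|^{1-n}$.

On $\{\|x\|\ge1\}$ consider the bounded function $\tau=\|F(x)\|/\|x\|$, the set $V=\{\tau<\kappa/2\}$, and $G=\frac1n\min(\tau,\kappa/2)^n$. Almost everywhere we have $\|GX\|\le\tau\|x\|^{1-n}$ and
\[
\langle X,\nabla G\rangle
=\one_V\,\tau^{n-1}\left(\frac{j\|F\|^{1-n}}{\|x\|}-\tau\frac{\langle X,x\rangle}{\|x\|^2}\right)
\ \ge\ \one_V\frac{j-\tau}{\|x\|^n}\ \ge\ \frac{\frac\kappa2\one_V-2\cdot\one_E}{\|x\|^n}.
\]
For $R>2$ let $\chi$ be the radial cutoff that equals $1$ for $2\le\|x\|\le R$, vanishes for $\|x\|\le1$ and $\|x\|\ge2R$, and is affine in $\|x\|$ in between. Testing $X$ against the compactly supported Lipschitz function $\chi G$ gives
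\[
\int\chi\langle X,\nabla G\rangle\,dx=-\int G\langle X,\nabla\chi\rangle\,dx=O(1)\qquad(R\to\infty).
\]
Consequently,
\[
\frac\kappa2\int_{V\cap(B_R\setminus B_2)}\frac{dx}{\|x\|^n}\ \le\ 2\int_{E\cap(B_{2R}\setminus B_1)}\frac{dx}{\|x\|^n}+O(1).
\]
For large $t$ we have $\mu(t)<\kappa t/4$. So by \eqref{eq:cap} with $\eta=\kappa/4$, the left side is at least $c\kappa^n\log R-O(1)$. Integration by parts in the radius bounds the right side by $(2n|B_1|\,d+o(1))\log R$. Again $d\ge c\kappa^n$.
\end{proof}

Compared with Corollary \ref{cor:det}, one power of $\kappa$ is lost. We do not know the best constant $c_n$, but this loss is unavoidable.

\begin{proposition}
The exponent $n$ in Theorem \ref{thm:lipschitz} cannot be lowered. This holds even for functions that are affine on the polyhedra of a locally finite subdivision and have finitely many linear parts, all nonsingular.
\end{proposition}
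\begin{proof}
For $0<\delta\le1$ let $p:\R\to[0,\delta]$ be the periodic function that alternately rises with slope $\delta$ on an interval of length $1$ and falls with slope $-1$ on an interval of length $\delta$. Put
\[
F(x)=\big(\min\{p(x_1),\ \delta x_1-\|x'\|_\infty\},\ x'\big).
\]
The first component is bounded above, so $F$ is not surjective. The determinant of $DF$ takes only the values $\delta$ and $-1$. We may take $L_0=2$, $M_0=2^{n-1}$ and $\kappa=2^{-n}\delta$. Then $E=\{\det DF=-1\}$ lies in the cone $\{\|x'\|_\infty\le\delta x_1\}$, and within it in the slabs on which $p(x_1)$ falls. Hence $|E\cap B_R|\le\delta(R+2)(2\delta R)^{n-1}$, and the upper density of $E$ is $O(\kappa^n)$.
\end{proof}

\end{document}
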